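# On the Existence of Self-Supported Answers in Generative SPARQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative SPARQL, prompts may depend on one another cyclically. A mapping is then accepted if every prompt, instantiated from the mapping, returns the values that the mapping assigns. We ask when such a mapping must exist for a *coherent* language model. Such a model answers all prompts by the conditionals of one strictly positive distribution on finite domains, truncated to their top-$p$ nucleus (over whole responses, with ties retained).

For every strongly connected component of $m\ge2$ patterns with pairwise disjoint outputs, we determine the threshold for $p$ above which an answer is guaranteed. It is $1$ if two prompts read different external variables. Otherwise it is $0$ if all patterns mention the same variables, and $1-1/\rho$ in every remaining case. Here $\rho$ is the spectral radius of an $m\times m$ zero-one matrix read off the query.

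The spectral upper bound is a local lemma that assumes no independence. It is constructive: given conditional samples from the model, it finds an answer with an expected number of calls bounded independently of the domain sizes. We also prove the sharp bounds $4\cos^2\frac{\pi}{m+2}\le\rho\le m$. A chain of $m\ge3$ prompts that read only their neighbours has threshold $1-1/m$. If each prompt also reads all earlier variables, the threshold stays below $3/4$.

## 1 Introduction

Thapa and Staab (2026) add to SPARQL an operator `GenOp`, which fills a prompt template from a solution mapping and binds further variables to the responses of a language model. Their language permits cycles, in which each prompt needs a value that another produces. They evaluate a cycle by searching for *self-supported* mappings, which every prompt of the cycle confirms. Their guarantees are relative to a candidate set that covers these mappings, and do not say whether any such mapping exists.

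For arbitrary models nothing can be said, since two prompts may simply contradict each other. The natural question concerns an ideal model, whose responses all come from one probability distribution. Does a cyclic query then have an answer? To return a short list of responses, the model must truncate its distribution. We consider nucleus decoding (Holtzman et al. 2020), which keeps the most probable responses until their mass reaches $p$. Even for an ideal model, the outcome depends on how the query is written.

**Example 1.** The following pattern has the dependency structure of the opening example of Thapa and Staab, with one model answering both prompts.

```
?x a :City .
GenOp("Name a topic linking ?x and ?z" AS ?y, M) .
GenOp("Name a city known for ?y" AS ?z, M) .
```

Let `?y` range over art and food, and `?z` over Florence and Lyon. Call (art, Florence) and (food, Lyon) *matched*. Under the model, `?x` is Paris with probability $0.01$. Given Paris, the pair is mismatched with probability $0.99$, and given any other city it is matched with probability $0.99$. Pairs of the same kind are equally likely.

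Bind `?x` to Paris and let $p=0.95$. The first prompt returns only the mismatched topic. The second does not see `?x`, so it gives the matched city probability $0.9802$ and returns only that city. The query has no answer. If `?x` is added to the second prompt, there is an answer for every $p$ and every coherent model, namely a most probable pair given Paris.

Suppose all $m$ prompts read the same external variables. Each prompt discards mass at most $1-p$, so a union bound gives an answer when $p>1-1/m$. The Lovász local lemma can do better for independent variables, but a language model is useful precisely because its variables are correlated. We find the exact threshold under arbitrary correlations.

**Contributions.** Throughout, we consider a strongly connected component with $m\ge2$ patterns and disjoint outputs, and coherent models as defined in Section 3.

(i) We classify all such components by their threshold, which is $0$, $1$, or $1-1/\rho$ for the spectral radius $\rho$ of an explicit matrix (Theorem 1). Below the threshold we construct strictly positive models without answers.

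(ii) We prove a local lemma for arbitrarily correlated variables (Theorem 2). When all prompts read the same external variables and $\gamma=1-(1-p)\rho>0$, it finds an answer with $O(m^2\log m/\gamma)$ expected calls. It needs auxiliary prompts that sample from conditionals of the model, but no candidate set.

(iii) We determine the least and greatest values of $\rho$ for each $m$ (Theorem 3). Apart from components whose patterns all mention the same variables, $3/4$ is the least $p$ that guarantees answers for arbitrarily large components.

## 2 Related Work

Cyclic systems of conditional distributions are studied as dependency networks (Heckerman et al. 2000). Work on masked language models asks whether their conditionals come from a joint distribution, and how repeated resampling behaves when they do not (Torroba Hennigen and Kim 2023; Sana et al. 2026). We assume the joint distribution and ask whether the *truncated* conditionals have a common solution. That a joint mode maximizes every full conditional is classical (Besag 1986), and accounts for our threshold $0$. We know of no earlier treatment of the other cases.

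The closest results concern the local lemma (Erdős and Lovász 1975) and hat guessing. Shearer (1985) found the optimal criterion for a given dependency graph, and Pegden (2012) expressed it by local conditions for chordal graphs. Blažej, Dvořák and Opler (2021) study players who see their neighbours' hats and guess a fixed fraction of the colours. A winning strategy is a family of discarded sets that covers all assignments. They determine the critical fraction for chordal graphs; on paths it tends to $1/4$. That game corresponds to independent uniform variables. With correlations, the critical fraction on a path drops to $1/m$ (Section 6).

Our algorithm follows the resampling paradigm of Moser and Tardos (2010), and its analysis uses their idea of witnesses checked against a table of samples. Harvey and Vondrák (2015) and Achlioptas, Iliopoulos and Sinclair (2019) treat non-product measures, through resampling oracles or charges that depend on the measure. The latter work bounds the spectral radius of a matrix indexed by states. Our matrix is indexed by patterns and depends only on the query. Our resampling step need not restore the measure, and we show that the resulting criterion is optimal for each query.

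The counterexamples use the parity contradictions of Tseitin (1968) and additive secret sharing. The extremal argument uses a decomposition in the style of in-tournaments (Bang-Jensen, Huang and Prisner 1993) and a special case of the tree shift of Csikvári (2010). We prove the versions that we need.

## 3 Coherent Models and Self-Support

A generative pattern $g$ has placeholder variables $X_g$ and output variables $Y_g$, with $X_g\cap Y_g=\varnothing$. Write $g\to h$ if $Y_g\cap X_h\neq\varnothing$.

**Definition 1 (Component).** A *component* is a set $C$ of $m\ge2$ patterns that is strongly connected under $\to$ and whose output sets are pairwise disjoint. Its *generated variables* are $V=\bigcup_gY_g$, and its *outer variables* are $X_C=\bigcup_gX_g\setminus V$. For $g\in C$, put
$$I_g=X_g\cap V,\qquad O_g=X_g\setminus V,\qquad S_g=I_g\cup Y_g .$$
We call $S_g$ the *scope* of $g$, and an assignment to $I_g$ a *context* of $g$.

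The outer variables are bound by the rest of the query, for instance by RDF triple patterns. Strong connectivity makes $I_g$ and $Y_g$ nonempty. We write $\mu_A$ for the restriction of a mapping $\mu$ to $A$.

**Definition 2 (Coherent model).** A *coherent model* consists of a finite domain for each variable of $V\cup X_C$ and a strictly positive distribution $P$ on their product. The prompt of $g$, instantiated by an assignment to $X_g$, has as its response distribution the conditional law of $Y_g$ given that assignment.

**Definition 3 (Nucleus).** For $0<p<1$, the *nucleus* of a distribution $q$ is
$$\mathrm{Nuc}_p(q)=\{a:\ q(\{a':q(a')>q(a)\})<p\}.$$

This is top-$p$ truncation over whole responses, with ties retained. It contains every mode. It has mass at least $p$, since it contains all responses more probable than the most probable discarded one. Returning the nucleus makes each `GenOp` deterministic and finite-valued, as Thapa and Staab require. Their self-support test then takes the following form.

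**Definition 4 (Safety).** Given an outer binding $\eta$ on $X_C$, an assignment $\mu$ on $V$ is *self-supported* if
$$\mu_{Y_g}\in\mathrm{Nuc}_p\big(P(\,\cdot\mid\mu_{I_g},\eta_{O_g})\big)\qquad\text{for all }g\in C .$$
The component is *$p$-safe* if a self-supported assignment exists for every coherent model and every outer binding in its domains. Its *threshold* $p^*(C)$ is the infimum of the safe values of $p$, or $1$ if there are none.

Safety is monotone in $p$. By an *answer* we always mean a self-supported assignment. We do not use the assumption of Thapa and Staab that these agree with their fixpoint semantics.

## 4 Fragments and Thresholds

### 4.1 The Reach Matrix

Suppose $g$ rejects a mapping, and we regenerate its outputs while keeping its context. Patterns that mention those outputs are disturbed, and regenerating their variables disturbs others in turn.

**Definition 5 (Reach).** The *reach* $K_g$ consists of $g$ and all patterns linked to $g$ by a chain of patterns in which consecutive scopes share a variable outside $I_g$. Put $Z_g=\bigcup_{h\in K_g}S_h\setminus I_g$. The *reach matrix* $M$ has $M_{gh}=1$ if $h\in K_g$, and $M_{gh}=0$ otherwise. Its spectral radius is $\rho$.

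The matrix can be computed by $m$ graph searches. We also regard it as a digraph with out-neighbourhoods $K_g$.

**Lemma 1.** *For all $g,h\in C$:*

1. *$h\in K_g$ iff $S_h\cap Z_g\ne\varnothing$, and in that case $S_h\subseteq I_g\cup Z_g$.*
2. *If $g\to h$, then $h\in K_g$. Hence $M$ is irreducible.*
3. *If $K_g\cap K_h\ne\varnothing$, and either $h\notin K_g$ or $I_h\subseteq I_g$, then $K_g\subseteq K_h$.*
4. *Some $r\in C$ has $K_r=C$.*

*Proof.* Items 1 and 2 follow from the definition and $Y_g\subseteq Z_g$.

In item 3, either hypothesis gives $I_h\cap Z_g=\varnothing$. Any two members of $K_g$ are linked through variables of $Z_g$, hence through variables outside $I_h$. So if one of them lies in $K_h$, all do.

For item 4, take $K_r$ maximal under inclusion. If $K_r\ne C$, irreducibility gives $h\notin K_r$ with $K_h\cap K_r\neq\varnothing$. Then $K_r\subsetneq K_h$ by item 3, a contradiction. ∎

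### 4.2 The Classification

**Definition 6.** A component is *mixed* if $O_g\ne O_h$ for some $g,h$. A component that is not mixed is *complete* if all its scopes are equal, and *partial* otherwise.

**Theorem 1.** *Let $C$ be a component.*

1. *If $C$ is complete, it is $p$-safe for every $p$. Thus $p^*(C)=0$.*
2. *If $C$ is mixed, it is $p$-safe for no $p$. Thus $p^*(C)=1$.*
3. *If $C$ is partial, it is $p$-safe for $p>1-1/\rho$ and not $p$-safe for $p<1-1/\rho$. Thus $p^*(C)=1-1/\rho$.*

*Proof.* (1) Every scope equals $V$, and every prompt reads all outer variables. A mode of $P(\,\cdot\mid\eta)$ is therefore a mode of each response distribution that it induces.

(2) Choose a simple cycle $g_1\to\dots\to g_k\to g_1$ through an edge whose ends have different outer inputs. Read indices modulo $k$, and pick $v_i\in Y_{g_i}\cap I_{g_{i+1}}$. Make all variables Boolean. Let $E_1$ be the condition $v_1\neq v_k$, and for $2\le i\le k$ let $E_i$ be $v_i=v_{i-1}$. No assignment satisfies all of them.

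Let $n_i\ge1$ be least with $O_{g_{i+n_i}}\ne O_{g_i}$, and fix $0<\delta<\min\{1/2,1-p\}$. For each set $O$ among the $O_{g_i}$, define a distribution on assignments to $V$ by
$$P_O(\mu)\ \propto\prod_{i:\ O_{g_i}=O,\ \mu\text{ violates }E_i}\delta^{\,n_i}.$$

Let $O=O_{g_i}$, and suppose $\mu$ violates $E_i$. Flipping $v_i$ preserves the context of $g_i$, repairs $E_i$, and affects no other condition except $E_{i+1}$. That condition enters $P_O$ only when $n_{i+1}=n_i-1$. Hence the flip multiplies the probability by at least $1/\delta$.

So $E_i$ fails with probability at most $\delta$ in every context of $g_i$. The other outputs of $g_i$ are independent uniform bits. Thus the responses satisfying $E_i$ have total mass greater than $p$, and each is strictly more probable than every response violating $E_i$.

Let $\mathbf 1_O$ be the point mass on the outer assignment that is $1$ exactly on $O$. Set
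$$P\ \propto\ \sum_O\kappa^{|O|}\,\mathbf 1_O\otimes P_O+\kappa^{|X_C|+1}\cdot\text{uniform},\qquad\eta\equiv1 .$$
As $\kappa\to0$, the law of $V$ given $\eta_O$ tends to $P_O$. For small $\kappa>0$ the strict inequalities above persist. The nucleus of each $g_i$ then enforces $E_i$, and no answer exists.

(3) Safety is proved in Section 5. The counterexamples are constructed in Appendix A. ∎

Top-$k$ decoding keeps a response iff fewer than $k$ responses are strictly more probable. It admits no intermediate case.

**Corollary 1.** *For each $k\ge1$, top-$k$ decoding guarantees an answer for all coherent models and outer bindings iff $C$ is complete.*

*Proof.* For complete components, use a mode. Otherwise $p^*(C)>0$, since irreducibility and the unit diagonal give $\rho>1$. So for some model and binding, every assignment gives some pattern a response that is not a mode. Add an independent uniform $k$-valued coordinate to each generated variable. Every such response is now beaten by at least $k$ others. ∎

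## 5 Executable Evaluation above the Threshold

Let $P$ be a strictly positive distribution on assignments to $V$. For each $g$, let $A_g$ be a set of assignments to $S_g$, and say that $g$ *rejects* $\mu$ if $\mu_{S_g}\in A_g$. The following procedure regenerates all of $Z_g$ when $g$ rejects, conditioning only on the context of $g$.

**Algorithm 1 (Repair).**

1. Sample $\mu$ from $P$.
2. Let $W$ be the set of patterns that reject $\mu$. If $W=\varnothing$, return $\mu$.
3. While $W\ne\varnothing$: take the first $g\in W$ in a fixed order, replace $\mu_{Z_g}$ by a sample from the law of $Z_g$ given $\mu_{I_g}$, and remove $K_g$ from $W$.
4. Go to line 2.

One execution of line 3 is a *round*, and each replacement is a *step*.

**Theorem 2.** *Suppose $P(A_g\mid\theta)\le\varepsilon$ for every $g$ and every context $\theta$ of $g$, and let $\gamma=1-\varepsilon\rho>0$. Then Algorithm 1 almost surely returns an assignment that no pattern rejects. The expected number of rounds is at most $(m\ln m+1)/\gamma$. Hence it uses $O(m^2\log m/\gamma)$ samples and rejection tests in expectation.*

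*Proof.* By Lemma 1(1), a step for $h$ can change a variable of $S_g$ only if $g\in K_h$. So a pattern still rejects $\mu$ when its step begins, and each pattern has at most one step per round.

*Naming the steps.* Name a step for $g$ in round 1 by $(g)$. For a step for $g$ in round $t>1$, define its *parent* as the last earlier step for a pattern $h$ with $g\in K_h$.

The parent is not in round $t$, since it would have removed $g$ from $W$. Round $t-1$ does contain such a step. Otherwise $\mu_{S_g}$ would be constant during that round, so $g$ would have belonged to $W$ and never been removed. Thus the parent lies in round $t-1$.

Name the step by appending $g$ to the name of its parent. Steps in round $t$ then have distinct names $(g_1,\dots,g_t)$, each of which is a walk in $M$.

*The probability of a name.* Draw in advance an independent sample $R(\omega,\theta)$ for every walk $\omega$ and every context $\theta$ of its last pattern $g$, from the law of $Z_g$ given $\theta$. Let the step named $\omega$ use $R(\omega,\mu_{I_g})$. No entry is used twice, so the law of the algorithm is unchanged.

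Fix a walk $\omega=(g_1,\dots,g_t)$. Let $\xi_1$ be the initial sample restricted to $S_{g_1}$. Given $\xi_i$, let $\theta_i$ be its restriction to $I_{g_i}$, and let $\xi_{i+1}$ be the restriction of
$$\theta_i\cup R\big((g_1,\dots,g_i),\theta_i\big)$$
to $S_{g_{i+1}}$. This is defined by Lemma 1(1).

The scope of a step is untouched between its parent and itself. So if a step named $\omega$ occurs, then $\xi_i\in A_{g_i}$ for all $i\le t$. Let $F_i$ be the event that $\xi_j\in A_{g_j}$ for all $j\le i$. We claim that
$$\Pr[F_{i-1},\ \xi_i=\xi]\le\varepsilon^{i-1}P(\xi)\qquad\text{for every assignment }\xi\text{ to }S_{g_i}.$$

This holds for $i=1$. Summing over the $\xi\in A_{g_i}$ that extend a context $\theta$ gives
$$\Pr[F_i,\ \theta_i=\theta]\le\varepsilon^{i-1}P(\theta)P(A_{g_i}\mid\theta)\le\varepsilon^iP(\theta).$$
The next sample is independent of this event and has law $P(\,\cdot\mid\theta)$. Multiplying by that law and taking the marginal on $S_{g_{i+1}}$ proves the claim for $i+1$. In particular, $\Pr[F_t]\le\varepsilon^t$.

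*Counting names.* Let $w$ be a positive eigenvector of $M$ for $\rho$, with least entry $1$. If $M_{gh}=1$, then $w_h\le\rho w_g$, so every entry is at most $\rho^{m-1}$. Since $\rho\le m$, the number of walks with $t$ vertices is at most
$$\mathbf 1^{\top}M^{t-1}w\le m\rho^{t+m-2}\le m^m\rho^t .$$
Round $t$ therefore occurs with probability at most $\min\{1,m^me^{-\gamma t}\}$. The sum over $t\ge1$ is at most the integral over $t\ge0$, which is $(m\ln m+1)/\gamma$. Each round uses at most $m$ tests and $m$ samples. ∎

To obtain safety in Theorem 1(3), condition the model on $\eta$. Let $A_g$ consist of the pairs of a context and a response outside its nucleus, and take $\varepsilon=1-p$.

A rejection test is then one call to a prompt of the query. A step is one auxiliary prompt, which asks the model to sample $Z_g$ given $I_g$ and $\eta$. The algorithm finds one answer and does not enumerate them.

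**Remark 1.** Only the retained mass matters in this argument, so it applies to any decoder that keeps mass at least $p$. It also tolerates some incoherence. Suppose $C$ is not mixed and every response distribution is within total variation distance $\delta$ of that of a coherent model. Then an answer exists for $p>1-1/\rho+\delta$.

## 6 The Range of the Threshold

**Theorem 3.** *Every component with $m$ patterns satisfies*
$$4\cos^2\frac{\pi}{m+2}\ \le\ \rho\ \le\ m .$$
*For every $m\ge3$, both bounds are attained by partial components with one output per pattern.*

The upper bound holds because $M$ is a zero-one matrix. The lower bound is proved in Appendix B. The next two examples attain the bounds. In both, $m\ge3$ and pattern $i$ outputs $v_i$, for $1\le i\le m$.

**Example 2 (Neighbours only).** Let pattern $i$ read $v_{i-1}$ and $v_{i+1}$, where these exist. The scopes of patterns $i\pm1$ link $v_i$ to $v_{i\pm2}$, and the remaining scopes continue the chain outwards. So every reach is $C$, and $\rho=m$. The threshold is $1-1/m$. For instance, $p=0.95$ is safe for 19 patterns and unsafe for 21.

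**Example 3 (History and one step ahead).** Let pattern $i$ read $v_1,\dots,v_{i-1}$, and also $v_{i+1}$ if $i<m$. The last scope is $V$, so $Z_i=V\setminus I_i$. It follows that $M_{ij}=1$ iff $j\ge i-1$.

Put $\alpha=\pi/(m+2)$, $\lambda=4\cos^2\alpha$, and
$$s_i=(2\cos\alpha)^{-i}\sin\big((m+1-i)\alpha\big).$$
Then $s_{m+1}=0$, $s_0=s_1$, and $\lambda(s_i-s_{i+1})=s_{i-1}$. The vector $w_i=s_i-s_{i+1}$, $1\le i\le m$, is therefore positive and satisfies $(Mw)_i=s_{i-1}=\lambda w_i$. Hence $\rho=\lambda<4$. For $m=3$ the threshold is $(\sqrt5-1)/2$.

**Corollary 2.** *Every partial component has threshold at least $1/2$. For each $p<3/4$, the number of patterns in a $p$-safe partial component is bounded. There are $3/4$-safe partial components of every size $m\ge3$.*

*Proof.* Combine Theorems 1 and 3 with Example 3. ∎

## 7 Conclusions and Future Work

For coherent models, the nucleus mass that guarantees an answer to a cyclic component is determined by which variables occur in which prompts. The classification suggests three rules for writing queries. Outer variables should appear in all prompts of a cycle or in none. Giving all patterns the same scope makes even greedy decoding, with ties retained, safe. In a chain, carrying the history forward replaces a threshold that tends to $1$ by one below $3/4$.

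We have not decided safety at exactly $p=1-1/\rho$. We also leave open components with overlapping outputs, and truncation applied token by token. The domains of our counterexamples depend on $C$ and $p$ and can be large, so the thresholds for fixed domains may be lower.

## A Models without Answers below the Threshold

Fix a partial component and $p<1-1/\rho$, and put $\varepsilon=1-p>1/\rho$. Give the outer variables one-element domains, so that they can be ignored. The *line* of $g$ through $\mu$ is the set of assignments to $V$ that agree with $\mu$ on $I_g$.

We build a system in which every assignment blames some pattern. We then find a strictly positive distribution under which each pattern is blamed with probability less than $\varepsilon$ on each of its lines. The first lemma turns such a system into a model whose nuclei discard the blamed responses.

### A.1 From scores to probabilities

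**Lemma 2.** *Let $P$ be strictly positive. For each distinct scope $S$, let $\varphi_S$ be an integer-valued function of the values on $S$. Suppose that for every $\mu$ there is a pattern $g$ such that, conditioned on the line of $g$ through $\mu$, the event $\varphi_{S_g}>\varphi_{S_g}(\mu)$ has probability greater than $p$. Then $C$ is not $p$-safe.*

*Proof.* Shift the scores into $\{0,\dots,J\}$, and let $\pi=\min_\mu P(\mu)$. Choose $\delta>0$ so that each probability in the hypothesis still exceeds $p$ after multiplication by $(1-\delta)^m$. In order of increasing $|S|$, choose integers $N_S\ge2$ with
$$\pi(1-\delta)^mN_S>\prod_{S'\subsetneq S}N_{S'}^{J},\tag{1}$$
where $S'$ ranges over scopes.

Let $G_S=\mathbb Z/N_S^J\mathbb Z$. Let $q_{S,j}$ mix the uniform law on the *core* $\{0,\dots,N_S^{J-j}-1\}$, with weight $1-\delta$, and the uniform law on $G_S$, with weight $\delta$. Then $0<q_{S,j}\le N_S^{j-J}$ everywhere, and $q_{S,j}\ge(1-\delta)N_S^{j-J}$ on the core.

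Extend the value of each $v\in S$ by a share in $G_S$. Draw $\mu$ from $P$. Independently for each $S$, draw $t_S$ from $q_{S,\varphi_S(\mu)}$, and draw the shares uniformly subject to having sum $t_S$. The resulting distribution is strictly positive.

Any proper subset of the shares of $S$ is uniform and independent of $\mu$ and $t_S$. Hence the extended marginal on a set $A$ of variables is proportional to $P(\mu_A)\prod_{S\subseteq A}q_{S,\varphi_S(\mu)}(t_S)$.

Fix an extended context of $g$ with original part $\theta$. An extended response with original part $a$ has probability proportional to
$$P(a\mid\theta)\prod_{S\subseteq S_g,\ S\not\subseteq I_g}q_{S,\varphi_S(\theta,a)}(t_S).\tag{2}$$
Each $t_S$ here involves a share held in $Y_g$. So (2) is also the conditional joint law of $a$ and these $t_S$.

Now take any extended assignment, with original part $\mu$. Choose $g$ by the hypothesis, and let $j=\varphi_{S_g}(\mu)$. The response of this assignment has weight at most $N_{S_g}^{j-J}$ in (2).

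Consider the responses whose score exceeds $j$ and whose sums $t_S$ in (2) all lie in their cores. Their total conditional mass exceeds $p$. Each has weight at least
$$\pi(1-\delta)^mN_{S_g}^{j+1-J}\prod_{S\subsetneq S_g}N_S^{-J},$$
which exceeds $N_{S_g}^{j-J}$ by (1). So the nucleus of $g$ discards the given response. ∎

### A.2 Patterns with equal scopes

Patterns with equal scopes must share a score function, which is the main difficulty. A *class* is a maximal set $T$ of patterns with the same scope $S_T$. Write $T(g)$ for the class of $g$. There are at least two classes, and $K_g$ is a union of classes that includes $T(g)$.

Say that $g$ *sees* $h$ if $I_h\subseteq I_g$. If $g$ sees two members of a class $T$, then $S_T\subseteq I_g$, because their outputs are disjoint. Lemma 1(1) then gives $T\cap K_g=\varnothing$. Consequently:

$(\ast)$ A pattern $g$ sees at most one member of each class contained in $K_g$. In its own class it sees only itself.

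By Lemma 1(4), choose $r$ with $K_r=C$ and with $|I_r|$ least among such patterns. Number the patterns $1,\dots,m$ in order of their distance to $r$ in $M$, and let $\mathrm{pos}(g)$ be the number of $g$. Then $r$ comes first, and for each $g\ne r$ the reach $K_g$ contains an earlier pattern. Let $t_T$ be the first member of $T$.

**Lemma 3.**

1. *For each class $T$, some $s_T\in K_{t_T}\setminus T$ sees no member of $T$.*
2. *Let $R$ be the set of patterns that $r$ sees. Some pattern $z$ sees no member of $R$ and satisfies $T(z)\cap R=\varnothing$.*

*Proof.* (1) Write $t=t_T$. There is $h_0\in K_t\setminus T$, since either $K_t=C$ or $K_t$ contains a pattern earlier than $t$. Follow a path $h_0\to h_1\to\cdots$ until it enters $T$. Let $s_T$ be the first pattern on it whose outputs meet $S_T$. This happens before the path enters $T$.

The patterns preceding $s_T$ have outputs outside $I_t$, so $s_T\in K_t$. For each $h\in T$, an output of $s_T$ in $S_T$ belongs to $I_h$ but not to $I_{s_T}$. So $s_T$ does not see $h$.

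(2) For $h\in R$, Lemma 1(3) gives $K_h=C$, and so $I_h=I_r$ by the choice of $r$. Thus every class meeting $R$ has scope $I_r\cup Y_h$ for some $h\in R$.

If all classes met $R$, the variables of $Y_r$ would occur only in the scope of $T(r)$. That would give $K_r=T(r)\ne C$. So some class avoids $R$. By strong connectivity, there is an edge from a pattern $z$ in such a class to a pattern in a class meeting $R$.

Then $Y_z$ meets $I_r\cup Y_h$ for some $h\in R$, and hence meets $I_r$. Therefore $I_r\not\subseteq I_z$, and $z$ sees no member of $R$. ∎

### A.3 A system that always blames someone

Let $H$ be an integer, fixed in the next subsection. The value of each variable is a tuple of bits and shares.

*Parities.* Form a multigraph on the classes, with one edge for each pair of distinct classes and each variable common to their scopes. Store one bit for the edge in that variable. The parity of $T$ is the sum modulo 2 of the bits on its edges, plus $1$ if $T=T(r)$. It is determined by the values on $S_T$. Every assignment has an odd number of odd classes.

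*Labels.* Each pattern $h$ has a label $\tau_h\in\{-H-3,\dots,H+3\}$. It is the sum modulo $2H+7$ of shares, one stored in each variable of $I_h$. The *height* of $h$ is $m\tau_h-\mathrm{pos}(h)$. Heights are distinct, and equal labels favour the earlier pattern.

*Blame.* An assignment *blames* $g$ if $T(g)$ is odd and $g$ has the greatest height in $T(g)$. Every assignment blames some pattern.

*Scores.* If $T$ is odd, let $\varphi_{S_T}$ be the greatest height in $T$. If $T$ is even, let it be a constant above all heights. The height of $g$ is constant on each line of $g$. On that line, $\varphi_{S_g}$ equals this height when $g$ is blamed, and exceeds it otherwise.

By Lemma 2, it suffices to find a strictly positive measure that is good in the following sense.

**Definition 7.** A nonnegative measure $\nu$ on assignments is *good* if, for every $g$ and every line of $g$ with positive mass, the assignments blaming $g$ carry less than an $\varepsilon$ fraction of that mass.

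Two moves stay within a line of $g$.

- **Toggle.** Change the parities of two distinct classes contained in $K_g$. To do so, flip the bits along a path between them whose edges are stored outside $I_g$. Such a path exists by Definition 5.
- **Relabel.** Give any value to $\tau_h$, provided that $g$ does not see $h$. To do so, change a share stored in $I_h\setminus I_g$.

Neither move changes any other parity or label.

### A.4 Hiding the blamed pattern

**Lemma 4.** *For every $0<\delta<1$ there are an integer $H$ and distributions $\beta_0,\dots,\beta_3$ on $\mathbb Z$, with $\beta_k$ having support $\{-H-k,\dots,H+k\}$, such that*
$$\beta_k(i)\le(1-\delta)^{-2}\beta_{k'}(j)+3\delta\,\beta_l(j)\tag{3}$$
*whenever $k<l$ and $|i-j|\le1$, for every $k'$.*

*Proof.* Choose $H\ge3$ with $(1-\delta)^H\le\delta^4/(2H+7)$. Let $f(j)\propto(1-\delta)^{|j|}$ on $|j|\le H$, and let $u_k$ be uniform on $|j|\le H+k$. Put
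$$\beta_k=(1-\delta^{4-k})f+\delta^{4-k}u_k .$$

If $|j|\le H$, then $f(i)\le f(j)/(1-\delta)\le(1-\delta)^{-2}\beta_{k'}(j)$. If $|j|=H+1$, then $f(i)\le(1-\delta)^H\le\delta\beta_l(j)$. For larger $|j|$ we have $f(i)=0$.

Finally, $u_k(i)\le2u_l(j)$, so $\delta^{4-k}u_k(i)\le2\delta\beta_l(j)$. Adding the bounds proves (3). ∎

Let $w>0$ satisfy $Mw=\rho w$ and $\sum_gw_g=1$, and write $w(K)=\sum_{g\in K}w_g$. Put
$$\Lambda=(1-\delta)^{-2}+3\delta/\min_gw_g .$$
Since $\varepsilon>1/\rho$, we can choose $\delta$ so small that
$$\frac1{1+(\rho-1)\Lambda^{-m}}<\varepsilon.\tag{4}$$
Take $H$ and the $\beta_k$ from Lemma 4. For each class $T$, define the *rank* of a pattern $c$ by
$$k_T(c)=\begin{cases}3&c=s_T,\\2&c=t_T,\\1&c\in T\setminus\{t_T\},\\0&\text{otherwise.}\end{cases}$$

Define a distribution $P_0$ as follows. Choose a *culprit* $c$ with probability $w_c$. Given $c$, make the following choices independently.

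- Choose the bits uniformly subject to $T(c)$ being the only odd class. This is possible by toggling within $K_r=C$.
- For each class $T$, draw a level $L_T$ from $\beta_{k_T(c)}$. Give each $h\in T$ the label $L_T+1$ if $h=c$, and $L_T$ otherwise. Choose the shares of each label uniformly subject to their sum.

The labels lie in the permitted range, and the culprit is the only blamed pattern.

**Lemma 5.** *$P_0$ is good.*

*Proof.* Fix $g$ and a context $\theta$ of positive probability. Toggling is a bijection that preserves the bits stored in $I_g$. So those bits have the same law for every culprit $c\in K_g$.

The shares stored in $I_g$ reveal the labels of the patterns that $g$ sees, and are otherwise uniform. Let $a_{c,T}$ be the probability, given culprit $c$, that the labels which $g$ sees in $T$ have the values shown by $\theta$. Put $a_c=\prod_Ta_{c,T}$. We may assume that $\theta$ is possible with culprit $g$. Then
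$$P_0(g\text{ is blamed}\mid\theta)\le\frac{w_ga_g}{\sum_{c\in K_g}w_ca_c}.\tag{5}$$

*Other classes.* Let $T\neq T(g)$ and $c\in K_g$. We claim that $a_{g,T}\le\Lambda a_{c,T}$. Both probabilities are $1$ if $g$ sees no member of $T$.

Otherwise $g\ne s_T$, so $k_T(g)=0$. The labels seen then have a common value $i$, and $a_{g,T}=\beta_0(i)$. If $c\notin T$, then $a_{c,T}=\beta_{k_T(c)}(i)$. If $c\in T$, only one label is seen by $(\ast)$, so $a_{c,T}=\beta_{k_T(c)}(j)$ with $j\in\{i,i-1\}$. The claim is an equality when $k_T(c)=0$. Otherwise it follows from (3) with $k'=l=k_T(c)$.

*The class of $g$.* Let $T=T(g)$ and $K'=K_g\setminus\{g\}$. The only label seen in $T$ is $\tau_g$, say with value $j$. Thus
$$a_{g,T}=\beta_{k_T(g)}(j-1),\qquad a_{c,T}=\beta_{k_T(c)}(j)\quad(c\in K').$$
Some $c^+\in K'$ has higher rank than $g$: take $s_T$ if $g=t_T$, and $t_T$ otherwise.

Let $\bar a$ be the $w$-weighted average of $a_{c,T}$ over $K'$. Some term is at most $\bar a$, and $a_{c^+,T}\le\bar a/\min_hw_h$. Applying (3) to these two terms gives $a_{g,T}\le\Lambda\bar a$.

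There are at most $m$ classes, and $w(K')=(\rho-1)w_g$. Multiplying the estimates yields
$$(\rho-1)w_ga_g\le\Lambda^m\sum_{c\in K'}w_ca_c .$$
By (4), the right side of (5) is less than $\varepsilon$. ∎

### A.5 Full support

**Lemma 6.** *There is a strictly positive good measure.*

*Proof.* Among good measures whose support contains that of $P_0$, choose $\nu$ with maximal support. It has the following property.

$(\dagger)$ If, for each pattern $g$ blamed by $\mu$, the line of $g$ through $\mu$ has positive mass, then $\nu(\mu)>0$.

Indeed, adding a small mass at $\mu$ preserves the strict inequalities for the blamed patterns. For the other patterns it adds only unblamed mass.

*Every line of $r$ has positive mass.* Take $R$ and $z$ from Lemma 3(2). By toggling and relabelling, any line of $r$ contains an assignment $\mu$ with these properties: $T(z)$ is the only odd class, $\tau_z=1$, and all other labels outside $R$ are $0$. Since $T(z)\cap R=\varnothing$, only $z$ is blamed.

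As $z$ sees no member of $R$, we can reset the labels of $R$ to $0$ within the line of $z$ through $\mu$. The result lies in the support of $P_0$, with culprit $z$ and all levels $0$. So $\nu(\mu)>0$ by $(\dagger)$.

*Every assignment has positive mass.* Give each odd class $T$ the cost $2\,\mathrm{pos}(t_T)$, plus $1$ if its blamed pattern is not $t_T$. The cost of an assignment is the sum over its odd classes.

Suppose some assignment has mass zero, and choose such a $\mu$ of least cost. By $(\dagger)$, it blames a pattern $g$ whose line through $\mu$ has mass zero. We have shown that $g\ne r$. Let $T=T(g)$.

If $g\ne t_T$, relabel $t_T$ with $H+3$, which $(\ast)$ permits. The blame in $T$ passes to $t_T$, and the cost falls by $1$.

If $g=t_T$, then $K_g$ contains an earlier pattern, whose class $T'$ satisfies $\mathrm{pos}(t_{T'})<\mathrm{pos}(t_T)$. Toggle $T$ and $T'$. This removes cost $2\,\mathrm{pos}(t_T)$ and adds at most $2\,\mathrm{pos}(t_{T'})+1$.

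In both cases the line contains an assignment of smaller cost, which also has mass zero. This contradicts the choice of $\mu$. ∎

Normalize the measure of Lemma 6 and apply Lemma 2 with the scores of Section A.3. This completes the proof of Theorem 1(3).

## B The Least Spectral Radius

Call a strongly connected digraph with a loop at every vertex *nested* if its out-neighbourhoods satisfy
$$h\notin K_g\ \text{ and }\ K_g\cap K_h\ne\varnothing\quad\Longrightarrow\quad K_g\subseteq K_h .$$
Reach matrices are nested by Lemma 1. Strongly connected induced subgraphs of nested digraphs are nested. The proof of Lemma 1(4) shows that every nested digraph $Q$ has a vertex $r$ with $K_r=Q$.

**Lemma 7.** *The strongly connected components of $Q-r$ can be ordered $Q_1,\dots,Q_k$ so that each $Q_i$ contains a vertex $u_i$ with $K_{u_i}\supseteq Q_{i+1}\cup\dots\cup Q_k\cup\{r\}$.*

*Proof.* Suppose $u$ has an arc to a vertex $g$ in another component of $Q-r$. Every $g'$ reachable from $g$ in $Q-r$ satisfies $u\notin K_{g'}$. Induction along a path, using nestedness, gives $K_{g'}\subseteq K_u$. So $K_u$ contains all these vertices. By strong connectivity it also contains $r$.

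Every component has an outgoing arc in $Q$, and therefore has a vertex with an arc to $r$. Two such vertices have intersecting out-neighbourhoods, so nestedness gives an arc between them. Hence the components can be ordered so that each has an arc to every later one.

For $i<k$, choose $u_i$ with an arc into $Q_{i+1}$ and apply the first paragraph. Choose $u_k$ with an arc to $r$. ∎

Let $\varepsilon_m=1/(4\cos^2\frac\pi{m+2})$, and fix $0<\varepsilon<\varepsilon_m$. Define $J_{-1}=J_0=1$ and $J_n=J_{n-1}-\varepsilon J_{n-2}$. In terms of Chebyshev polynomials of the second kind,
$$J_n=\varepsilon^{(n+1)/2}\,U_{n+1}\!\left(\frac1{2\sqrt\varepsilon}\right).$$
The largest zero of $U_{n+1}$ is $\cos\frac\pi{n+2}$. Hence $J_{-1}\ge J_0\ge\dots\ge J_m>0$. As $\varepsilon\uparrow\varepsilon_m$, the value $J_m$ tends to $0$, while $J_{m-2}$ has a positive limit.

The number $J_n$ is the independence polynomial of the $n$-vertex path at $-\varepsilon$. Deleting a vertex or an edge of the path gives, for $a,b\ge1$,
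$$J_{a+b+1}=J_aJ_b-\varepsilon J_{a-1}J_{b-1},\qquad J_{a+b}=J_aJ_b-\varepsilon^2J_{a-2}J_{b-2}.\tag{6}$$
In particular, $J_{a+b}\le J_aJ_b$ whenever $a,b\ge0$ and $a+b\le m$.

**Lemma 8.** *Let $n_1,\dots,n_k\ge1$ have sum $n-1$, where $2\le n\le m$. Put $A=\prod_iJ_{n_i}$ and $A'=\prod_iJ_{n_i-1}$. Then $A-\varepsilon A'\le J_n$.*

*Proof.* For $k=1$ equality holds. Otherwise merge two parts $a,b$ into one part $a+b$. Let $B$ and $B'$ be the products of $J_{n_i}$ and $J_{n_i-1}$ over the other parts, so that $B\le B'$. By (6) and the recurrence,
$$d:=J_aJ_b-J_{a+b}=\varepsilon\,(J_{a-1}J_{b-1}-J_{a+b-1})\ge0 .$$
Merging therefore increases $A-\varepsilon A'$ by $(B'-B)d\ge0$. Induct on $k$. ∎

Give a walk with $t$ vertices the weight $\varepsilon^t$. Let $y_j(Q)\in(0,\infty]$ be the total weight of the nonempty walks in $Q$ that end at $j$.

**Lemma 9.** *If $Q$ is nested and has $n\le m$ vertices, then every $j\in Q$ satisfies*
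$$1+y_j(Q)\ge J_{n-1}/J_n,\qquad\text{equivalently}\qquad y_j(Q)\ge\varepsilon J_{n-2}/J_n .$$

*Proof.* We use induction on $n$. For $n=1$ we have $y_j=\varepsilon/(1-\varepsilon)$. For $n\ge2$, apply Lemma 7, put $n_i=|Q_i|$, and take $A,A'$ from Lemma 8.

Form a *block* by choosing, for $i=1,\dots,k$ in turn, either nothing or a walk in $Q_i$ ending at $u_i$, and then appending $r$. By Lemma 7, every block is a walk. By induction, the blocks have total weight at least $\varepsilon A'/A$.

Since $K_r=Q$, blocks can be concatenated freely, and distinct sequences of blocks give distinct walks. Therefore
$$1+y_r(Q)\ \ge\ \sum_{q\ge0}(\varepsilon A'/A)^q\ \ge\ A/J_n.$$
The last inequality is trivial if the series diverges, and follows from Lemma 8 otherwise. Since $A\ge J_{n-1}$, this proves the claim for $j=r$.

Now let $j\in Q_i$. Take either nothing or a walk ending at $r$, and follow it by a walk in $Q_i$ ending at $j$. These walks are distinct, so
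$$y_j(Q)\ \ge\ (1+y_r(Q))\,y_j(Q_i)\ \ge\ \frac{\varepsilon J_{n_i-2}\prod_{l\ne i}J_{n_l}}{J_n}\ \ge\ \frac{\varepsilon J_{n-2}}{J_n}.$$
The last step uses $J_{n_i-2}\ge J_{n_i-1}$ and $J_aJ_b\ge J_{a+b}$. ∎

*Proof of the lower bound in Theorem 3.* Apply Lemma 9 to the reach matrix. It shows that $y_j\to\infty$ as $\varepsilon\uparrow\varepsilon_m$. On the other hand,
$$y_j=\sum_{t\ge1}\varepsilon^t\,(\mathbf 1^\top M^{t-1})_j ,$$
which would be bounded for $\varepsilon\le\varepsilon_m$ if $\varepsilon_m\rho<1$. Hence $\rho\ge1/\varepsilon_m=4\cos^2\frac\pi{m+2}$. ∎
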